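# Second-order Fréchet subjets and $C^2$ smoothness of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a separable Banach space admits a $C^2$ bump function with bounded second derivative as soon as every Lipschitz concave function on it has a second-order Fréchet subjet at some point. These are therefore exactly the separable spaces in which the approximate second-order necessary optimality condition holds in its Fréchet form. For separable UMD spaces and for spaces with an unconditional basis we obtain a linear criterion: the space has type 2, and its nonnegative quadratic forms are majorized by a separable set of forms. A space in either class that has type 2 and does not contain $\ell_2$ has an equivalent $C^2$ norm.

*Keywords:* Second-order optimality conditions; Subjet; Smooth variational principle; $C^2$ bump function; Renorming

## 1. Introduction and preliminary facts

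In infinite dimension, second-order optimality conditions require estimates that are uniform with respect to directions. Bednařík and Pastor [1] call the lower second-order Peano derivative *Fréchet* if it bounds the difference quotients from below, up to an error that tends to zero uniformly on the unit sphere. They derive a sufficient optimality condition from this property, and they show that it holds automatically at stationary points of $\ell$-stable functions on $\mathbb R^N$. For necessary conditions one needs to know that uniform lower estimates exist. We determine the separable spaces in which quadratic estimates of this kind always exist.

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. A *form* is a continuous quadratic form $Q$ on $X$. We put $\|Q\|=\sup_{B_X}|Q|$ and write $Q(h,k)$ for the associated symmetric bilinear form. A pair $(p,Q)$, where $p\in X^*$, is a (second-order Fréchet) *subjet* of $f$ at $x$ if $f(x)$ is finite and
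$$f(x+h)\ge f(x)+p(h)+Q(h)+o(\|h\|^2),$$
see [2,3]. A *bump* is a nonzero function with bounded support. The usual source of subjets is the following principle of Deville, Godefroy and Zizler.

**Theorem 1** ([4,5]). *Let $X$ admit a $C^2$ bump with bounded second derivative. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$. Then $f+g$ attains its minimum for some $C^2$ function $g$ with $|g|,\|g'\|,\|g''\|<\varepsilon$ on $X$.*

At first order the picture is complete. For separable $X$, every Lipschitz concave function has a Fréchet subgradient somewhere if and only if $X$ has a $C^1$ bump, and this holds if and only if $X^*$ is separable [4, Chapters I and II]. Converses of smooth variational principles in which the supporting function is assumed smooth are given in [6]. For pointwise second-order estimates, the strongest result known to us is due to Wang. We call $X$ *2-smooth* if some equivalent norm satisfies, for some $K$,
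$$\|x+h\|^2+\|x-h\|^2-2\|x\|^2\le K\|h\|^2,\qquad x,h\in X.\tag{1}$$

**Theorem 2** ([7, Theorem 1.6]). *The space $X$ is 2-smooth if and only if for every Lipschitz concave $f:X\to\mathbb R$ there are $x\in X$, $p\in X^*$ and $c>0$ such that $f(x+h)\ge f(x)+p(h)-c\|h\|^2$ for small $h$.*

Separable 2-smooth spaces have twice Gâteaux differentiable norms [8], and continuous convex functions on them have second-order Gâteaux expansions on dense sets [7]. They need not have $C^2$ bumps (see Example 1). The Fréchet expansions in [7] are obtained on $\ell_p$, $2<p<\infty$, whose norm is already $C^2$.

Our main aim is to construct a $C^2$ bump on a separable space from the mere existence of subjets (Theorem 3). We then find the second-order counterpart of the condition "$X^*$ is separable" for separable UMD spaces and for spaces with an unconditional basis (Theorem 4).

The proofs use several known devices. These are Perron's method [9], Kadec's renorming and convolution in countably many directions [4,8], the extension formula of [10], the gluing of uniform approximations that goes back to [11], and exponential weights [12]. The local finiteness in Lemma 3 is in the spirit of [13]. We also use Stegall's principle [14, Chapter 5]: if $X$ has the Radon–Nikodým property and $f$ is proper, lower semicontinuous, bounded below and has bounded domain, then $f-p$ attains its minimum for some $p\in X^*$.

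We write $f^*$ for the Fenchel conjugate of $f$, and
$$\Delta_hf(y)=f(y+h)+f(y-h)-2f(y).$$
An inequality holds *locally at $x$* if it holds for all $y$ near $x$ and all small $h$. A *finite form* is a finite sum of squares of elements of $X^*$. The letter $A$ always denotes a finite form, which may change from line to line, and $Y$ denotes a closed subspace of finite codimension.

If $f$ is convex and $q\in\partial f(y)$, then $0\le f(y+h)-f(y)-q(h)\le\Delta_hf(y)$. A continuous convex function with $\Delta_hf(y)\le c\|h\|^2$ locally at $x$ is $C^{1,1}$ near $x$.

## 2. Subjets and smooth bumps

**Theorem 3.** *For a separable Banach space $X$ the following are equivalent.*

(i) *For every proper lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ that is bounded below and every $\varepsilon>0$, there is a point $x$ with $f(x)<\inf f+\varepsilon$ at which $f$ has a subjet $(p,Q)$ with $\|p\|,\|Q\|<\varepsilon$.*

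(ii) *Every Lipschitz concave function on $X$ has a subjet at some point.*

(iii) *$X$ admits a $C^2$ bump with bounded second derivative.*

The implication (ii)⇒(iii) takes several lemmas. We first construct a convex function whose second differences are locally majorized by forms, up to a small error. We then use it in an approximation process in which the discontinuities of the second derivative decrease geometrically. The following property is the starting point.

**Definition 1.** The space $X$ has *property (S) with constant $m\ge1$* if for every 1-Lipschitz convex $V:X\to\mathbb R$ and every $\varepsilon>0$ there are $x\in mB_X$, a form $Q\ge0$ with $\|Q\|\le m$, a subspace $Y$ and $t\in(0,1]$ such that
$$\Delta_hV(x)\le Q(h)+\varepsilon t^2,\qquad h\in Y,\ \|h\|\le t.$$

The first assertion of the next lemma follows from Theorem 2. We include a short proof.

**Lemma 1.** *If* (ii) *holds, then $X$ is 2-smooth and has property (S) in every equivalent norm.*

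**Proof.** We claim that there is $m\ge1$ such that every 1-Lipschitz convex $V$ admits $x\in mB_X$ and a form $Q\ge0$ with $\|Q\|\le m$ satisfying
$$\Delta_hV(x)\le Q(h)+o(\|h\|^2),\qquad \Delta_hV(x)\le m\|h\|^2\ \text{ for all }h.\tag{2}$$
Otherwise take $V_n$ that fails this for $m=4^n$, with $V_n(0)=0$, and put $V=\sum_{n\ge1}2^{-n}V_n$. By (ii), $V$ satisfies (2) at some point with some constant. Since $\Delta_hV_n\le2^n\Delta_hV$, this is a contradiction for large $n$. The claim gives (S), and it applies to every equivalent norm.

For $0<\theta<1$ consider the operator
$$\Phi g(y)=\theta\|y\|+(1-\theta)\sup_h\Big(\frac{g(y+h)+g(y-h)}2-m\|h\|^2\Big).$$
It is a contraction, in the uniform metric, of the complete space of 1-Lipschitz convex functions $g\ge\|\cdot\|$. Let $g$ be its fixed point. At a point $x$ given by (2) the supremum equals $g(x)$, so $g(x)=\|x\|$. Hence $g\le\|\cdot\|+2m$, and the fixed point equation gives
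$$\Delta_hg\le2m\|h\|^2+4m\theta/(1-\theta).$$
A pointwise cluster point as $\theta\downarrow0$ is a coercive convex function with Lipschitz derivative. So $X$ has a bump with Lipschitz derivative, and it is 2-smooth by [4, Theorem V.3.2]. □

From now until the end of Proposition 1, $X$ is separable and its norm satisfies (1). In particular, $X$ is reflexive. Fix unit vectors $(e_i)_{i\ge1}$ with dense span and a sequence $(e_n^*)_{n\ge0}$ in $B_{X^*}$ that separates points. Put $E_n=\operatorname{span}\{e_i:i\le n\}$, $E_0=\{0\}$, and
$$U(x)=\sum_{n\ge0}2^{-n}\big(\operatorname{dist}(x,E_n)^2+e_n^*(x)^2\big).$$
The function $U$ is strictly convex and 2-homogeneous, and $U\ge\|\cdot\|^2$. Inequality (1) passes to squared distance functions. We enlarge $K\ge2$ so that also $\Delta_hU\le K\|h\|^2$.

Call $g:X\to\mathbb R$ *firm* if $g-\sigma U$ is continuous and convex for some $\sigma>0$. In that case, for every $p\in X^*$, each minimizing sequence $(x_j)$ of $g-p$ converges weakly to the unique minimizer $x$. All summands are weakly lower semicontinuous, so $\operatorname{dist}(x_j,E_n)\to\operatorname{dist}(x,E_n)$ for every $n$. Thus $(x_j)$ is relatively compact and converges in norm. By Šmulian's criterion, the conjugate of a firm function is $C^1$.

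**Definition 2.** Let $a,b\ge0$. A function $R$, continuous and convex near $x$, is *$(b,a)$-dominated at $x$* if for every $\gamma>0$ there are a form $Q\ge0$ with $\|Q\|\le b$ and a finite form $A$ such that
$$\Delta_hR(y)\le Q(h)+A(h)+(a+\gamma)\|h\|^2\quad\text{locally at }x.$$
A function $f$ is *of class $\mathcal D(b,a)$ at $x$* if $f=T+R_1-R_2$ near $x$, where $T$ is a form and $R_1,R_2$ are $(b,a)$-dominated at $x$. When no point is mentioned, the property is required at every point.

No bound is imposed on $A$ or $T$. The parameters $(b,a)$ add under sums and scale under positive multiples.

**Lemma 2.** *Let $f=(f_1,\dots,f_k)$, where each $f_i$ is continuous and convex near $x$ and $\Delta_hf_i(y)\le c_i\|h\|^2$ locally at $x$. Let $\Theta$ be $C^2$ near $f(x)$, and put $\theta_i=\partial_i\Theta(f(x))$.*

(a) *For every $\gamma>0$ there is $A$ such that, locally at $x$,*
$$\Delta_h(\Theta\circ f)(y)\le\sum_i\theta_i\Delta_hf_i(y)+A(h)+\gamma\|h\|^2.$$

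(b) *The function $\Theta\circ f$ is of class $\mathcal D(0,a)$ at $x$ for every $a>\sum_i|\theta_i|c_i$.*

**Proof.** Part (a) follows from Taylor's formula for $\Theta$ at $f(y)$, because
$$(f_i(y\pm h)-f_i(y))^2\le2(f_i'(x)h)^2+o(1)\|h\|^2\qquad(y\to x,\ h\to0).$$
For (b), put $\Lambda(s)=c|s-f(x)|^2+\sum_i(\theta_i^-+\gamma)s_i$, with $c$ large and $\gamma>0$ small. Near $f(x)$, both $\Theta+\Lambda$ and $\Lambda$ are convex and increasing in each variable. Apply (a) to each of them. □

The next lemma builds a convex lower envelope in which only finitely many functions take part near each point.

**Lemma 3.** *Let $W,w_n$ be continuous convex functions on $X$ with $w_n\uparrow W$ and $w_1(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Let $g_n\ge w_n$ be firm and $C^1$ on $\{g_n<W\}$. Suppose that $c_n>0$ and $\inf_n(g_n+c_n)<W$ everywhere.*

*Then there is a convex $C^1$ function $F\le\inf_n(g_n+c_n)$ that majorizes every common continuous convex minorant of the $g_n$ and has the following property. Near each $x$ there are a finite set $I$ and continuous maps $\theta_n(y)\ge0$ and $z_n(y)\in\{g_n<W\}$, $n\in I$, with $\sum_I\theta_n=1$, such that:*

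(a) *$\Delta_hF(y)\le\sum_I\theta_n(y)\Delta_{t_nh}g_n(z_n(y))$ for all $h\in X$, whenever $\sum_I\theta_n(y)t_n=1$.*

(b) *Let $P\ge0$ be a form, let $s_n>0$, and let $g_n-s_nP$ be convex near $z_n(x)$ for $n\in I$. Put $s=(\sum_I\theta_n(x)/s_n)^{-1}$. Then for every $s'<s$ there is $A$ such that $F-s'P+A$ is convex near $x$.*

**Proof.** Step 1. By weak compactness, $w_n^*\downarrow W^*$. Evaluating the hypothesis at a minimizer of $W-p$, we obtain
$$\limsup_ng_n^*(p)\le W^*(p)<\sup_n\big(g_n^*(p)-c_n\big),\qquad p\in X^*.$$
Hence the equation
$$\sum_nc_n^{-3}\big(g_n^*(p)-G(p)\big)_+^3=1$$
defines a unique number $G(p)$, and $\sup_n(g_n^*-c_n)\le G\le\sup_ng_n^*$. The epigraph of $G$ is closed and convex, so $G$ is convex and continuous. The function $F=G^*$ satisfies the stated upper and lower bounds.

Fix $p$. The set $I=\{n:g_n^*(p)\ge G(p)\}$ is finite. The convex function $\sup_{n\notin I}g_n^*\le w_1^*$ is continuous and is smaller than $G$ at $p$. By the implicit function theorem, $G$ is near $p$ a $C^2$ function of $(g_n^*)_{n\in I}$. The partial derivatives $\theta_n$ of that function are proportional to $c_n^{-3}(g_n^*-G)_+^2$ and have sum 1. Put $z_n=(g_n^*)'$. For $n\in I$ and $q$ near $p$ we have $g_n^*(q)>W^*(q)$, which gives $z_n(q)\in\{g_n<W\}$.

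Step 2. Let $q\in\partial F(y)$ be near $p$, and evaluate $\theta_n,z_n$ at $q$. Then $y=G'(q)=\sum_I\theta_nz_n$. Convexity of $t\mapsto t_+^3$ gives
$$G(r)-G(q)\ge\sum_I\theta_n\big(g_n^*(r)-g_n^*(q)\big),\qquad r\in X^*.$$
Insert this into $F(y+h)=\sup_r(r(y+h)-G(r))$. If $\sum_I\theta_nt_n=1$, we obtain
$$F(y+h)-F(y)\le\sum_I\theta_n\big(g_n(z_n+t_nh)-g_n(z_n)\big).$$
Taking $p=q$ and $t_n=1$ shows that $F$ is Fréchet differentiable everywhere, and hence $C^1$. Now take $p=F'(x)$ and regard $\theta_n,z_n$ as functions of $y$ through $q=F'(y)$. This proves (a).

Step 3. Let $y$ be near $x$, let $h$ be small, and put
$$q=F'(y),\qquad r=2sP(h,\cdot),\qquad \delta_n=g_n^*(q+r)-g_n^*(q).$$
The vector $v=(g_n^*)'(q+r)-z_n(y)$ is small. The convexity assumed in (b) therefore gives
$$\delta_n-r(z_n(y))\le r(v)-s_nP(v)\le\frac{s^2}{s_n}P(h).$$
Also $\delta_n=r(\bar z_n)$ for some $\bar z_n$ that tends to $z_n(x)$ as $y\to x$ and $h\to0$. By the Cauchy–Schwarz inequality for $P$,
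$$\delta_n^2\le8s^2P(h,z_n(x))^2+o(1)P(h).$$
By Step 1, $G(q+r)-G(q)\le\sum_I\theta_n(y)\delta_n+c\sum_I\delta_n^2$ for some constant $c$. Consequently
$$F(y+h)-F(y)-q(h)\ge r(h)-\big(G(q+r)-G(q)-r(y)\big)\ge(s-o(1))P(h)-A(h).$$
This proves (b). □

**Lemma 4.** *Let $X$ have property (S) with constant $m$, and let $0<\varepsilon\le1$. Then there is a $(2m,\varepsilon)$-dominated convex function $f\ge\|\cdot\|$ on $X$ with $f(0)\le2m+3$.*

**Proof.** Step 1. Let $\mathcal F$ be the family of all $(2m,\varepsilon)$-dominated convex functions $f\ge\|\cdot\|$ on $X$. It contains the $(0,\varepsilon/2)$-dominated function $f_0=\frac{\varepsilon}{2K}\|\cdot\|^2+\frac K{2\varepsilon}$. Put $V=\inf\mathcal F$.

If $f,g\in\mathcal F$, then $\mathcal F$ contains $f(\cdot+v)+\|v\|$. It also contains $\lambda f(\cdot+v)+(1-\lambda)g(\cdot+w)$ whenever $0\le\lambda\le1$ and $\lambda v+(1-\lambda)w=0$. Hence $V$ is 1-Lipschitz and convex.

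Apply (S) to $V$ and $\varepsilon'=\varepsilon/(20K)$ to obtain $x_0,Q,Y,t$, and put $\eta=\varepsilon't^2$. It suffices to prove $V(x_0)\le\|x_0\|+2$, since then $V(0)\le2m+2$. Suppose the contrary.

Step 2. Shrink $Y$ so that it lies in the kernel of a subgradient of $V$ at $x_0$. Then
$$V(x_0+h)\le V(x_0)+Q(h)+2\eta$$
for all $h$ with $\|h\|=t/2$ that lie within a fixed small distance of $Y$. Choose $A$ with $A(h)\ge t/2$ for all other $h$ of this norm. Put $D=x_0+\frac t2B_X$ and
$$\varphi(x_0+h)=V(x_0)-\eta+Q(h)+A(h)+20\varepsilon'\|h\|^2+\operatorname{dist}(x_0+h,D).$$
We have $\varphi\ge V+2\eta$ on the boundary of $D$. Following rays from $x_0$, we get the same inequality outside $D$. On $D$ we have $\varphi\ge V(x_0)-1\ge\|\cdot\|$. Thus $\varphi\ge\|\cdot\|$ on $X$, and $\varphi$ is $(2m,\varepsilon)$-dominated at every point where $\varphi<V+\eta$.

Step 3. By separability there are $f_n\in\mathcal F$ with $\liminf_nf_n=V$ pointwise, and continuous affine functions $\ell_i$ with $\sup_i\ell_i=V$. For small $\sigma>0$ put
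$$W=V+\eta+\sigma U,\qquad g_1=\varphi+\sigma U,\qquad c_1=\eta/2.$$
For $n\ge2$ put $c_n=1/n$ and
$$g_n=n^{-2}\log\Big(e^{n^2f_n}+\sum_{i\le n}e^{n^2(\ell_i+\eta-3/n)}\Big)+\sigma U,\qquad w_n=\max_{i\le n}\ell_i+\eta-\frac3n+\sigma U.$$
Let $w_1=w_2-\eta-V(0)$. For $n\ge2$,
$$g_n+c_n\le\max\{f_n+2/n,\ V+\eta-1/n\}+\sigma U,$$
so $\inf_n(g_n+c_n)<W$. By Step 2 and Lemma 2(a), each $g_n$ is $(2m,\varepsilon+\sigma K)$-dominated on $\{g_n<W\}$.

Lemma 3, with $t_n=1$, now gives a $(2m,\varepsilon+\sigma K)$-dominated function $F\ge\|\cdot\|$ with
$$F(x_0)\le V(x_0)-\eta/2+\sigma U(x_0).$$
For $\lambda=2\sigma K/\varepsilon$, the function $(1-\lambda)F+\lambda f_0$ belongs to $\mathcal F$. If $\sigma$ is small, its value at $x_0$ is less than $V(x_0)$, a contradiction. □

The next lemma is the central step. It approximates a convex function by one that is locally closer, in its second differences, to a form.

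**Lemma 5.** *Let $X$ have property (S). There is a constant $C$, depending only on $X$, with the following property. Let $R$ be continuous and convex near $x_0$, let $P\ge0$ be a form, let $a>0$, and suppose that*
$$\Delta_hR(y)\le k_0(h):=P(h)+a\|h\|^2\quad\text{locally at }x_0.$$
*Then there is a ball $B$ centred at $x_0$ on which $R$ is a uniform limit of continuous convex functions $F:X\to\mathbb R$ such that:*

(a) *$\Delta_hF(y)\le Ck_0(h)$ for all $y,h\in X$;*

(b) *for each $x\in X$ there is a form $T$ such that $F-T$ is convex near $x$ and $(Ca,a/8)$-dominated at $x$.*

**Proof.** Step 1. Put $\varepsilon=1/(24K)$. We construct a firm function $u$ and a constant $K_1\ge2$ such that
$$u(0)=0,\qquad u\ge\max\{0,\,2\|\cdot\|^2-1\},\qquad \Delta_hu\le K_1\|h\|^2,$$
and $u$ is $(K_1,\varepsilon)$-dominated at the points of $3B_X$.

Take $f$ from Lemma 4 for a small $\varepsilon_1>0$, and let $M(y)=\min_v(f(y-v)+U(v))$. For the minimizer $v=v(y)$ we have
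$$\Delta_hM(y)\le\min\{\Delta_hU(v),\ \Delta_hf(y-v)\}.$$
So $\Delta_hM\le K\|h\|^2$. Since $v(y)=(U^*)'(M'(y))$ is continuous, $M$ is $(2m,\varepsilon_1)$-dominated. Moreover, $M\ge\|\cdot\|-1/4$. With $m_1=4m+7$ it follows that
$$M_1(x):=M(x)+M(-x)-2M(0)\ge\max\{0,\,2\|x\|-m_1\}.$$
If $(128m_1+K)\varepsilon_1\le\varepsilon$, we can take
$$u(x)=M_1(8m_1x)/m_1+8\operatorname{dist}(x,4B_X)^2+\varepsilon_1U(x).$$

Step 2. We extend $R$ from a small ball to $X$. Choose $\delta>0$ and $B$ so that $R$ is convex on $B+\delta B_X$, the assumed inequality holds for $y\in B$ and $\|h\|\le\delta$, and $\operatorname{diam}R'(B)\le a\delta$. Then for $y,z\in B$ and $x\in X$,
$$R(y)+R'(y)(x-y)+k_0(x-y)\ge R(z)+R'(z)(x-z).$$
For $\|x-y\|\le\delta$, the number $R(x)$ lies between the two sides. For $\|x-y\|>\delta$, use the bound on the diameter.

Let $V$ be the convex envelope of the infimum of the left-hand sides over $y\in B$. Then $V=R$ on $B$, and $V$ grows quadratically. Also $\Delta_hV\le Kk_0(h)$, because this inequality is preserved by infima and by convex envelopes.

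From now on we write $P,a,k_0$ for $KP,Ka,Kk_0$. Thus $\Delta_hV\le k_0(h)$, and in (b) it suffices to obtain $(2K_1a,3\varepsilon a)$-domination.

Step 3. Fix $\eta>0$ and put $k(h)=P(h)+\eta\,u(\sqrt{a/\eta}\,h)$. Then
$$k\ge0=k(0),\qquad k(h)\ge k_0(h)+a\|h\|^2-\eta,\qquad\Delta_hk\le K_1k_0(h).$$
Choose a convex $C^2$ function $\chi$ with $\chi(t)=0$ for $t\le1$, $\chi(t)=t-2$ for $t\ge3$, and $\chi''\le1$. Cover $X$ by closed balls $D_j$, $j\ge1$, so small that $k\le\eta$ on $D_j-D_j$. Let $v_j\uparrow V$, where each $v_j$ is a maximum of finitely many continuous affine functions.

For $y\in D_j$, let $Y$ be the common kernel of $V'(y)$ and of the linear parts occurring in $v_j$. Put $k_Y(h)=\inf_{w\in Y}k_0(h+w)$ and define the firm function $g$ by
$$g(y+h)=V(y)+V'(y)h-\frac{3\eta}j+k_Y(h)+\eta\,\chi\Big(\frac{k(h)}\eta\Big)+\frac{k(h)}j.$$
The choice of $Y$ and the inequality $\chi(t)\ge t-2$ give
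$$g\ge v_j-3\eta/j,\qquad g(y+h)\ge V(y+h)+a\|h\|^2-6\eta.\tag{3}$$

We have $\Delta_hk_Y\le Kk_Y(h)$, and $k_Y$ is majorized both by $k_0$ and by a finite form. Since $k\ge0$, we also have $(k'(z)h)^2\le4K_1k(z)k_0(h)$. Differentiating twice along lines, almost everywhere, we obtain
$$\Delta_hg\le(K+14K_1)k_0(h).\tag{4}$$

Furthermore, $g+\eta/j<V$ on $\{x\in D_j:k_Y(x-y)<\eta/j\}$, which is a relative weak neighbourhood of $y$. Finitely many such sets cover the weakly compact ball $D_j$. List the corresponding functions, for $j=1,2,\dots$ in turn, as $(g_n)$. If $g_n$ comes from $D_j$, put
$$c_n=\eta/j,\qquad w_n=\max\{v_j-3\eta/j,\ V-6\eta\}.$$
Lemma 3 with $W=V$ gives a function $F$ with $V-6\eta\le F\le V$. By (4) and Lemma 3(a), it satisfies (a).

Step 4. Fix $x$ and take $I,\theta_n,z_n$ from Lemma 3. For $n\in I$, let $y_n$ and $j_n$ be the point and the index used to define $g_n$. Since $g_n<V$ at $z_n(x)$, formula (3) shows that $\sqrt{a/\eta}\,(z_n(x)-y_n)\in3B_X$. Put
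$$s_n=\chi'\big(k(z_n(x)-y_n)/\eta\big)+1/j_n\in(0,2].$$

Let $\gamma>0$ be small. Because $k-P$ is convex, $g_n-(1-\gamma)s_nP$ is convex near $z_n(x)$. By Step 1 and Lemma 2(a), there are forms $Q_n\ge0$ with $\|Q_n\|\le K_1$ such that, locally at $z_n(x)$,
$$\Delta_hg_n\le s_n\big(2P(h)+aQ_n(h)+a\varepsilon\|h\|^2\big)+A(h)+\gamma\|h\|^2.$$

Put $s(y)=(\sum_I\theta_n(y)/s_n)^{-1}$ and $s=s(x)\le2$. Lemma 3(a) with $t_n=s(y)/s_n$ gives, locally at $x$,
$$\Delta_hF(y)\le s\big(2P(h)+aQ(h)+a\varepsilon\|h\|^2\big)+A(h)+c\gamma\|h\|^2.$$
Here $Q=\sum_I(s\theta_n(x)/s_n)Q_n$ is a convex combination of the $Q_n$, and $c$ does not depend on $\gamma$. By Lemma 3(b), $F-T$ is convex near $x$ for a form $T=(1-2\gamma)sP-A$. Subtracting $\Delta_hT=2T(h)$, we get
$$\Delta_h(F-T)(y)\le saQ(h)+A(h)+\big(2a\varepsilon+c\gamma+8\gamma\|P\|\big)\|h\|^2.$$
For small $\gamma$ this is the required domination. □

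It remains to deal with the finite forms, which we do by a single convolution. Let $\xi=\sum_i2^{-i}\xi_ie_i$, where the $\xi_i$ are independent and have a smooth even density supported in $[-1,1]$. The values of $\xi$ lie in a compact set $Z\subset B_X$. For a locally $C^{1,1}$ function $f$ put $\tilde f(x)=\mathbb Ef(x+\xi)$. This function is again locally $C^{1,1}$.

Differentiating the density shows that the derivative of $\tilde f'$ in the direction $e_i$ equals $\mathbb E[\zeta_if'(x+\xi)]$, for a fixed integrable real random variable $\zeta_i$. This expression is continuous in $x$. By the density of $\operatorname{span}\{e_i\}$ and the local Lipschitz bound, $\tilde f'$ is Gâteaux differentiable everywhere. Its derivative is given by the form
$$H_xf(h)=\lim_{t\to0}t^{-2}\,\mathbb E\,\Delta_{th}f(x+\xi),$$
and $x\mapsto H_xf(h,\cdot)\in X^*$ is continuous for each $h$.

**Lemma 6.** (a) *For each $Y$ there is $c_Y$ such that every locally $C^{1,1}$ function $f$ satisfies*
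$$\|H_xf\|\le9\,\|(H_xf)|_Y\|+c_Y\sup\|f'\|,\qquad x\in X.$$

(b) *If $f$ is of class $\mathcal D(b,a)$, then $\limsup_{y\to x}\|H_yf-H_xf\|\le18(a+b)$ for every $x$.*

**Proof.** Since $X/Y$ is finite-dimensional, there is $n$ such that every $h\in B_X$ can be written as $e+w$ with $e\in E_n$, $w\in Y$, $\|e\|\le2$ and $\|w\|\le3$. For any form $H$ we have $H(h)=H(w)+H(e,h+w)$. Hence
$$\|H\|\le9\,\|H|_Y\|+8\sup_{e\in B_{E_n}}\|H(e,\cdot)\|.\tag{5}$$
This proves (a).

For (b), let $\gamma>0$. By compactness of $x+Z$, there is one subspace $Y$ such that
$$|\Delta_wf(y+z)-\Delta_wf(x+z)|\le2(a+b+\gamma)\|w\|^2$$
for all $z\in Z$, all $y$ near $x$ and all small $w\in Y$. The forms $T$ of Definition 2 cancel in this difference. Apply (5) to $H=H_yf-H_xf$. The last term in (5) tends to 0 as $y\to x$. □

**Proposition 1.** *A separable space that satisfies (1) and has property (S) admits a $C^2$ bump with bounded second derivative.*

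**Proof.** Here $C$ denotes constants that depend only on $X$.

Step 1. Let $f$ be of class $\mathcal D(b,a)$ with $a>0$, and let $\gamma>0$. We find $g$ of class $\mathcal D(Ca,a/2)$ such that
$$|g-f|\le\gamma,\qquad\|g'-f'\|\le\gamma,\qquad\sup_x\|H_xg-H_xf\|\le C(a+b).\tag{6}$$

Near any point write $f=T+R_1-R_2$, where locally $\Delta_hR_i\le Q_i(h)+A_i(h)+2a\|h\|^2$ and $\|Q_i\|\le b$. Apply Lemma 5 to $R_i$, with $P=Q_i+A_i$ and with $2a$ in place of $a$, to get approximations $F_i$. On a fixed small open ball $B$, the function $d=(F_1-R_1)-(F_2-R_2)$ has the following properties.

- The function $f+d$ is of class $\mathcal D(Ca,a/4)$ on $B$.
- We have $|\Delta_wd|\le C(a+b)\|w\|^2$ for small $w\in Y=\ker(A_1+A_2)$.
- Both $|d|$ and $\|d'\|$ can be made uniformly as small as we wish, without changing $B$ or $Y$.

The last property follows, after one shrinking of the ball, from
$$(F_i'-R_i')(y)h\le2\sup|F_i-R_i|+\Delta_hR_i(y).$$

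Choose countably many such balls $B_j=B(x_j,3r_j)$, with subspaces $Y_j$, so that the balls $B(x_j,r_j)$ cover $X$. Let $\beta_j:X\to[0,1]$ be a smooth function of $\|\cdot-x_j\|^2$ that equals 1 on $B(x_j,r_j)$ and 0 outside $B(x_j,2r_j)$. The functions $\psi_j=\beta_j\prod_{i<j}(1-\beta_i)$ form a locally finite partition of unity. Each has a bounded Lipschitz derivative. Only now do we choose the functions $d_j$ on $B_j$, and we put
$$g=f+\sum_j\psi_jd_j.$$
The first two inequalities in (6) hold if the $d_j$ and $d_j'$ are small enough.

Expanding the second difference of a product, we obtain for small $w\in Y_j$
$$|\Delta_w(\psi_jd_j)(y)|\le\big(C(a+b)\psi_j(y)+\gamma_j\big)\|w\|^2,$$
where $\gamma_j$ can be made arbitrarily small. By Lemma 6(a), we can therefore arrange that
$$\|H_x(\psi_jd_j)\|\le9C(a+b)\,\mathbb E\psi_j(x+\xi)+2^{-j}a,\qquad x\in X.$$
Only finitely many $\psi_j$ are nonzero near $x+Z$. Summing over $j$ gives the last inequality in (6).

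Finally, fix $x$. Near $x$ we have
$$g=\sum_j\psi_j(x)(f+d_j)+\sum_j\big(\psi_j-\psi_j(x)\big)d_j,$$
where both sums run over the finitely many $j$ with $x\in\operatorname{supp}\psi_j$. The first sum is of class $\mathcal D(Ca,a/4)$ at $x$.

The $j$-th term of the second sum is a smooth function of $\|\cdot-x_i\|^2$, $i\le j$, and of the four convex functions that make up $d_j$. At $x$, its partial derivatives with respect to those four functions vanish. The other partial derivatives are bounded by $|d_j(x)|$ times a constant that depends only on $\beta_1,\dots,\beta_j$. By Lemma 2(b), this term is of class $\mathcal D(0,2^{-j}a/4)$ at $x$ once $\sup|d_j|$ is small enough, and the required smallness does not depend on $x$. Hence $g$ is of class $\mathcal D(Ca,a/2)$.

Step 2. Start with $f_0=\|\cdot\|^2$, which is of class $\mathcal D(0,K)$, and iterate Step 1 with $\gamma=2^{-n}$. We obtain functions $f_n$ of class $\mathcal D(C2^{-n},K2^{-n})$. By (6), $\tilde f_n$ converges uniformly, together with its first derivative, to a function $N\ge\|\cdot\|^2-2$. The forms $H_xf_n$ converge in norm, uniformly in $x$, to forms $H_x$ with $\sup_x\|H_x\|<\infty$.

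By Lemma 6(b), the map $x\mapsto H_x$ is norm continuous. Passing to the limit in the corresponding identity for $\tilde f_n$, we get
$$N'(x+h)-N'(x)=\int_0^1H_{x+th}(h,\cdot)\,dt.$$
Thus $N$ is $C^2$ with bounded second derivative. Compose it with a smooth compactly supported function on $\mathbb R$ that does not vanish at $N(0)$. □

**Proof of Theorem 3.** Theorem 1 gives (iii)⇒(i). If $f$ is Lipschitz and concave, (i) provides a subjet of $e^f$. Taking logarithms gives a subjet of $f$, so (i)⇒(ii). Lemma 1 and Proposition 1 give (ii)⇒(iii). □

Under the hypothesis of the next corollary, $X$ was known to be 2-smooth [15]. We obtain a continuous second derivative.

**Corollary 1.** *Let $X$ be a separable space with the Radon–Nikodým property. Suppose that some bump on $X$ has a second-order Fréchet Taylor expansion at every point. Then $X$ admits a $C^2$ bump with bounded second derivative.*

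**Proof.** Let $\beta$ be the given bump. Put $\varphi=\beta^{-2}$ where $\beta\ne0$, and $\varphi=+\infty$ elsewhere. If $f$ is Lipschitz and concave, Stegall's principle gives $p$ such that $f+\varphi-p$ attains its minimum. At the minimizer, $f$ has a subjet. Apply Theorem 3. □

## 3. A linear criterion

**Theorem 4.** *Let $X$ be a separable UMD space or a space with an unconditional basis. Then the conditions of Theorem 3 are equivalent to the following one.*

(iv) *$X$ has type 2, and there is a norm-separable set $\mathcal S$ of forms such that every form $Q\ge0$ satisfies $Q\le S$ for some $S\in\mathcal S$.*

*The implication* (iii)⇒(iv) *holds in every separable Banach space.*

**Proof.** Step 1. Assume (iii). By Lemma 1, $X$ is 2-smooth, so it is reflexive and has type 2. Define $\varphi$ from a $C^2$ bump as in Corollary 1. For each form $Q$, some function $\varphi-Q-p$ attains its minimum, say at $x$. Then $Q(h)\le\frac12\varphi''(x)(h,h)$ for all $h$. The range of the continuous map $\varphi''$ is separable, which proves (iv).

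Step 2. Assume (iv). In both classes of spaces, type 2 implies 2-smoothness. For UMD spaces this is Pisier's renorming theorem [16], and for unconditional bases see [17, Section 1.f]. We may therefore assume (1). By Proposition 1 it suffices to prove (S).

Let $\mathcal K$ be the set of forms $Q\ge0$ with $\|Q\|\le1$. It is compact and metrizable in the topology of pointwise convergence. Let $f=\|\cdot\|^2$, and let $G=\sum_i\zeta_ih_i$ be a finite sum with independent standard Gaussian coefficients. Gaussian integration by parts gives
$$\mathbb E\|G\|^2\le\mathbb E\tilde f(G)=\tilde f(0)+\frac12\int_0^1\mathbb E\sum_iH_{\sqrt tG}f(h_i)\,dt.$$
Since $K^{-1}H_xf\in\mathcal K$, homogeneity yields
$$\mathbb E\|G\|^2\le K\max_{Q\in\mathcal K}\sum_iQ(h_i).\tag{7}$$

Consider a finite martingale $M=\sum_ir_ih_i$, where the $r_i$ are independent symmetric signs and $h_i$ depends on $r_1,\dots,r_{i-1}$. Define the random function $\Gamma\in C(\mathcal K)$ by $\Gamma(Q)=\sum_iQ(h_i)$. There is a constant $\beta$, depending only on $X$, such that
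$$\mathbb E\|M\|\le\beta\big(1+(\mathbb E\|\Gamma\|_\infty)^{1/2}\big).\tag{8}$$
In the UMD case this holds for all such martingales. In the case of an unconditional basis it holds if, along each path, the $h_i$ lie within $2^{-i}$ of successive blocks of the basis. Indeed, in either case we may insert new independent signs, compare the sign average with the Gaussian average, and use (7).

Step 3. We may assume that $\mathcal S$ is a linear space. There is $L\ge1$ such that each $Q\in\mathcal K$ has a majorant in $\mathcal S$ of norm at most $L$. Otherwise choose $Q_n\in\mathcal K$ with no such majorant of norm at most $4^n$. A majorant $S$ of $\sum_n2^{-n}Q_n$ then gives $Q_n\le2^nS$, a contradiction.

Let $(S_j)$ be dense in $\{S\in\mathcal S:S\ge0,\ \|S\|\le L\}$, and put
$$d_n(Q)=\min_{j\le n}\sup_{B_X}(Q-S_j),\qquad\Psi(\Gamma)=\max_{Q\in\mathcal K}\Big(\Gamma(Q)-\sum_{n\ge1}2^{-n}d_n(Q)\Big).$$
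The functions $d_n:\mathcal K\to[0,1]$ are lower semicontinuous and decrease to 0. The function $\Psi$ is 1-Lipschitz on $C(\mathcal K)$, and $\max\Gamma-1\le\Psi(\Gamma)\le\max\Gamma$.

Fix $\gamma>0$. Call $s\in(0,1]$ *admissible for $\Gamma$* if there is $n$ such that $d_n(Q)\le\gamma$ whenever $Q$ is a maximizer for some $\Gamma'$ with $\|\Gamma'-\Gamma\|_\infty\le s$.

Admissible numbers exist. Otherwise there are $\Gamma_k\to\Gamma$ with maximizers $Q_k\to Q$ and $d_k(Q_k)>\gamma$. Then
$$\lim_k\sum_n2^{-n}d_n(Q_k)=\Gamma(Q)-\Psi(\Gamma)\le\sum_n2^{-n}d_n(Q).$$
By lower semicontinuity, $d_n(Q_k)\to d_n(Q)$ for each $n$. So $d_n(Q)\ge\gamma$ for all $n$, which is impossible.

Let $s(\Gamma)$ be half the supremum of the admissible numbers. It is admissible, and as a function of $\Gamma$ it is locally bounded away from 0.

Step 4. Suppose that (S) fails with a constant $m\ge1$, as witnessed by $V$ and $\varepsilon$. We show that $m$ is bounded in terms of $\beta$ and $L$. Choose $\gamma$ with $2\gamma(4m/\varepsilon+1)\le1$.

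We construct a martingale starting at 0. At step $i$, with current position $x\in mB_X$, we specify a number $t_i\le1$ and a form $Q_i\ge0$ with $\|Q_i\|\le L$. The failure of (S) provides $h_i$ such that
$$\|h_i\|\le t_i,\qquad\Delta_{h_i}V(x)>\frac mLQ_i(h_i)+\varepsilon t_i^2.\tag{9}$$
We then move to $x+r_ih_i$. The vector $h_i$ can be taken in any prescribed $Y$, so the block condition needed for (8) can be met. We stop as soon as the position leaves $mB_X$ or $\tau=\sum_it_i^2\ge8m/\varepsilon$.

The steps are grouped into rounds. Suppose that a round starts with the current function $\Gamma$. Put $s=s(\Gamma)$ and take $n$ from the definition of admissibility. Choose $\vartheta>0$ and then an integer $N$ such that
$$\vartheta\log n+\frac{L^2s^2}{N\vartheta}\le\gamma s.$$
The round has $N$ steps, each with $t_i^2=s/N$. Let $\alpha_j$ be the sum of $S_j(h_i)$ over the steps already made in this round. For the next step we use
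$$Q_i=\sum_{j\le n}\partial_j\Lambda(\alpha)S_j,\qquad\text{where }\ \Lambda(\alpha)=\vartheta\log\sum_{j\le n}e^{\alpha_j/\vartheta}.$$

By Taylor's formula, one step increases $\Lambda(\alpha)$ by at most $Q_i(h_i)+L^2t_i^4/\vartheta$. Hence, throughout the round,
$$\max_j\alpha_j\le\sum Q_i(h_i)+\gamma s,$$
where the sum is over its completed steps. Let $\Gamma'$ be the updated function and $Q'$ a maximizer for it. Then $d_n(Q')\le\gamma$, and so
$$\Psi(\Gamma')-\Psi(\Gamma)\le\sum Q'(h_i)\le\max_j\alpha_j+\gamma s\le\sum Q_i(h_i)+2\gamma s.\tag{10}$$

Every path stops. On an infinite path the numbers $s(\Gamma)$ would be summable. The functions $\Gamma$ would then converge, contrary to the local lower bound on $s(\cdot)$. By König's lemma the martingale is finite. Its final value satisfies $\|M\|\le m+1\le2m$.

By (9),
$$\mathbb E\Big(\frac mL\sum_iQ_i(h_i)+\varepsilon\tau\Big)\le2\big(\mathbb EV(M)-V(0)\big)\le4m.$$
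In particular $\mathbb E\tau\le4m/\varepsilon$, so $\|M\|>m$ with probability at least $1/2$. Summing (10) over the rounds, we obtain
$$\mathbb E\|\Gamma\|_\infty\le1+\mathbb E\sum_iQ_i(h_i)+2\gamma(\mathbb E\tau+1)\le4L+2.$$
Now (8) gives $m/2\le\beta(1+\sqrt{4L+2})$. Therefore (S) holds with every larger constant. □

In the absence of $\ell_2$ the second part of (iv) is automatic, and the bump can be replaced by a norm.

**Corollary 2.** *Let $X$ be a separable UMD space or a space with an unconditional basis. If $X$ has type 2 and contains no isomorphic copy of $\ell_2$, then it has an equivalent norm that is $C^2$ away from the origin.*

**Proof.** Assume (1), as before. We first show that every operator $J$ from $X$ into a Hilbert space is compact. Otherwise there is $c>0$ with $\|J|_Y\|>c$ for all $Y$. Choose unit vectors $x_n$ inductively so that the $Jx_n$ are orthogonal, $\|Jx_n\|>c$, and
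$$|U'(y)x_n|\le2^{-n}\quad\text{for all }y=\sum_{i<n}a_ix_i\text{ with }|a_i|\le1.$$
Then $U(\sum a_nx_n)\le1+K$ for finite sums with $\sum a_n^2\le1$. Together with the lower estimate supplied by $J$, this shows that $(x_n)$ spans $\ell_2$, a contradiction.

Every nonnegative form is thus a norm limit of finite forms. Hence (iv) holds, and so does (S). Moreover, $(b,a)$-domination now implies $(0,a)$-domination.

For $k\ge1$, take $f$ from Lemma 4 with $\varepsilon=4^{-k}$, and put $f_k=2^{-k}f(2^k\,\cdot)+2^{-k}U$. These functions are firm and $(0,(1+K)2^{-k})$-dominated. They satisfy $f_k\ge\|\cdot\|$ and $\sum_kf_k(0)<\infty$. The convex function $M=(\sum_kf_k^*)^*$ therefore satisfies
$$\|\cdot\|\le M\le f_1+\sum_kf_k(0).$$

Let $q\in\partial M(y)$ and $z=(f_k^*)'(q)$. Then $y-z$ is a subgradient of $\sum_{j\ne k}f_j^*$ at $q$, and consequently
$$M(y+h)-M(y)\le f_k(z+h)-f_k(z),\qquad h\in X.$$
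It follows that $M$ is $C^1$ and that $z$ depends continuously on $y$. Since $k$ is arbitrary, $M$ is $(0,0)$-dominated.

By Lemma 6(b), the coercive convex function $\tilde M$ is $C^2$. By the implicit function theorem, the Minkowski functional of $\{x:\tilde M(x)+\tilde M(-x)\le2\tilde M(0)+1\}$ is the required norm. □

We finish with two spaces that illustrate the two sides of the criterion.

**Example 1.** The 2-convexified Tsirelson space has an unconditional basis, has type 2, and does not contain $\ell_2$ (see [18, Proposition 2.3]). By Corollary 2 it has an equivalent $C^2$ norm. By Theorem 4, the necessary condition (i) of Theorem 3 is valid in it.

The space $X=(\sum_n\ell_4^n)_{\ell_2}$ is 2-smooth and has an unconditional basis $(e_{n,j})$, but it is known to have no $C^2$ bump [4, Chapter V]. The failure of (iv) can be seen directly. Let $(S_k)$ be any sequence of forms. Averaging over signs gives $\sum_{j\le n}S_k(e_{n,j})\le\|S_k\|\sqrt n$. So there are distinct $n_k$ and indices $j_k$ with $S_k(e_{n_k,j_k})<1/2$. The form $Q(x)=\sum_kx_{n_k,j_k}^2$ has no majorant in the closure of $\{S_k\}$. By Theorems 3 and 4, some Lipschitz concave function on $X$ has no subjet at any point, although it has second-order Gâteaux expansions on a dense set [7].

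## References

[1] D. Bednařík, K. Pastor, Fréchet approach in second-order optimization, Appl. Math. Lett. 22 (2009) 960–967.

[2] M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[3] R. Deville, E. El Haddad, The subdifferential of the sum of two functions in Banach spaces II. Second order case, Bull. Austral. Math. Soc. 51 (1995) 235–248.

[4] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[5] R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993) 197–212.

[6] M. Fabian, P. Hájek, J. Vanderwerff, On smooth variational principles in Banach spaces, J. Math. Anal. Appl. 197 (1996) 153–172.

[7] Z. Wang, Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623 (2026).

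[8] M. Fabian, J.H.M. Whitfield, V. Zizler, Norms with locally Lipschitzian derivatives, Israel J. Math. 44 (1983) 262–276.

[9] H. Ishii, Perron's method for Hamilton–Jacobi equations, Duke Math. J. 55 (1987) 369–384.

[10] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018) 3003–3032.

[11] N. Moulis, Approximation de fonctions différentiables sur certains espaces de Banach, Ann. Inst. Fourier 21 (1971) 293–345.

[12] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, Cambridge, 2006.

[13] P. Hájek, J. Talponen, Smooth approximations of norms in separable Banach spaces, Q. J. Math. 65 (2014) 957–969.

[14] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, second ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

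[15] R. Deville, G. Godefroy, V. Zizler, Smooth bump functions and the geometry of Banach spaces, Mathematika 40 (1993) 305–321.

[16] G. Pisier, Martingales in Banach Spaces, Cambridge University Press, Cambridge, 2016.

[17] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[18] P.G. Casazza, N.J. Nielsen, A Banach space with a symmetric basis which is of weak cotype 2 but not of cotype 2, arXiv:math/0102212 (2001).
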